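\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem*{lemmaA}{Lemma A}
\newtheorem*{lemmaB}{Lemma B}
\newtheorem*{lemmaC}{Lemma C}
\newtheorem*{lemmaD}{Lemma D}
\newtheorem*{lemmaE}{Lemma E}

\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}

\title{How Wide Must a Random Shallow Network Be\\ to Learn \`{a} la Darwiche and Pearl?}
\author{Claude}
\date{Autonomous unpublished manuscript}

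\begin{document}
\maketitle
\sloppy

\begin{abstract}
A binary Artificial Neural Network computes a Boolean function, so it holds a propositional belief set, and its training is a process of belief change. Aravanis showed that Darwiche-Pearl operators describe this process under a condition (SD), which says that no input changes its predicted label twice. We ask when {\em any} gradual training procedure, even one that knows the target, can satisfy that condition. We study continuous parameter paths of a network with $n$ inputs and one hidden layer of $w$ ReLU neurons, started from a Gaussian initialization; all results hold with probability tending to one. For a fixed target of threshold degree $d$, condition (SD) can be met once $w/n^{d+2}\to\infty$. It cannot be met if $(\ln n)^6\leqslant w\leqslant n^{d/100-1}$ or, for the parity of $d$ inputs, if $(\ln n)^6\leqslant w\leqslant n^{d/2-1-\delta}$ with $\delta>0$ fixed. At these widths, every path to the target unlearns an inverse-polynomial fraction of all inputs on its way, although a constant number of neurons represents the target. When inputs are ranked by the network's score, the same width bounds hold for the third Darwiche-Pearl postulate. The first two postulates, imposed for boundedly many sentences chosen in advance, essentially freeze the ranking at every width from $(\ln n)^6$ to $\exp(n^{1/6})$, whereas all four can be met at width $5^n$. The main tool is a quantitative rigidity theorem for the decision boundary of a random network on the Boolean cube.
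\end{abstract}

\section{Introduction}

The theory of belief change describes how a rational agent should respond to new information. Its standard account of a single change is due to Alchourr\'{o}n, G\"{a}rdenfors and Makinson \cite{agm85}. Darwiche and Pearl (``DP'' for short) extended that account to sequences of changes \cite{darwiche97}. In their approach, the agent ranks possible worlds by plausibility, and four postulates limit how evidence $\varphi$ may alter the ranking. The first two preserve the order among worlds that agree on $\varphi$. The other two forbid a $\varphi$-world to lose ground against a $\neg\varphi$-world.

Aravanis proposed to understand the training of Artificial Neural Networks (ANNs) in these terms \cite{aravanis25a,aravanis25b}. The inputs of a {\em binary} ANN are possible worlds, and the inputs that it accepts are the models of its belief set. The main theorem of \cite{aravanis25b} represents a training run by DP-compliant revisions and contractions, provided that the run satisfies a condition called (SD). This condition says that each input changes its predicted label at most once. On the evidence of two experiments, it is put forward in \cite{aravanis25b} as a regularity that practical training often displays.

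This raises a question that comes before the choice of an optimizer: {\em can} a network learn in such an orderly way at all? We answer it for the architecture used in those experiments, a single hidden ReLU layer, under Gaussian initialization. A training procedure is allowed to follow any continuous path in parameter space, with full knowledge of the target and unlimited computation. Let $n$ be the number of inputs and $w$ the width. Our lower bounds assume $(\ln n)^6\leqslant w\leqslant\exp(n^{1/6})$, and all statements hold with probability tending to one. The contributions are the following:

\begin{itemize}
\item {\em Unlearning is unavoidable below a polynomial width whose exponent is linear in the threshold degree.} For a fixed target of threshold degree $d$, a path to the target satisfying (SD) exists if $w/n^{d+2}\to\infty$, and none exists if $w\leqslant n^{d/100-1}$. For the parity of $d$ inputs, the latter bound improves to $n^{d/2-1-\delta}$, for any fixed $\delta>0$. Below these bounds, every path to the target at some moment misclassifies at least $2^n/(nw)^{123}$ inputs that it classified correctly at the start (Theorem~\ref{thm_sd}).

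\item {\em The DP postulates have a cost in width.} Rank the inputs by the network's real-valued score. The third postulate then obeys the same width bounds as (SD). The first two, imposed for boundedly many sentences chosen in advance, prevent the network from learning even a single atom, throughout the above range of widths. All four are attainable at width $5^n$ (Theorem~\ref{thm_dp}).

\item {\em A random decision boundary is rigid on the Boolean cube.} Up to the scaling symmetries, the inputs next to the boundary locally determine every hidden neuron, with only polynomial loss of precision (Lemma~D and Theorem~\ref{thm_barrier}).
\end{itemize}

The paths in our upper bounds train only the output layer. Thus, up to the constants in the exponent, (SD) becomes possible only at widths where there is no need to learn features.

Several lines of work are related. The effect of revision policies on learning power was studied by Kelly \cite{kelly98} and by Baltag, Gierasimczuk and Smets \cite{baltag19}, and Schwind {\em et al.} \cite{schwind25} built classifiers from gradual change operators. There, rankings are not tied to the parameters of a network. In inductive inference, Baliga {\em et al.} \cite{baliga08} proved that some learners must abandon a correct hypothesis and later return to it. For ANNs, Toneva {\em et al.} \cite{toneva19} observed that individual examples are forgotten during training. Theorem~\ref{thm_sd} identifies a regime in which no continuous procedure can avoid this.

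Closer to our setting are results on paths in parameter space along which an {\em average} loss is monotone or stays low \cite{safran16,venturi19,kuditipudi19,baturin26}. Condition (SD) requires monotonicity at each input separately. It is known that parities are hard for models with fixed features \cite{forster02,daniely20}, but our paths may move every feature. The new step is to show that (SD) confines a network to a region where its linearization applies. After that step, we use symmetry in the manner of \cite{abbe22} and a change of basis in the spirit of \cite{forster02}. Locating a neuron where its kink meets the decision boundary is an idea from model extraction with real-valued queries \cite{carlini25}. Such queries are unavailable on the cube, and we replace them by Berman's Fourier method for local times \cite{berman73}. We know of no earlier lower bound of the present kind.

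Section~\ref{section_prelim} fixes notation, and Section~\ref{section_ann} formulates the conditions on training. Section~\ref{section_rigidity} proves the rigidity theorem. Section~\ref{section_main} derives the width bounds.

\section{Formal Prerequisites}
\label{section_prelim}

\noindent{\bf Possible Worlds:} The language has $n$ atoms. A world is a vector $x\in\M=\{-1,1\}^n$, where $x_i=1$ means that the $i$-th atom is true. We put $x_0=1$. The models of a sentence $\varphi$ form the set $[\varphi]$, and $Cn(\varphi)$ is the belief set with these models.

\vspace{2mm}
\noindent{\bf Targets:} A {\em target} is a contingent sentence $\varphi$ over the first $k$ atoms. It stays fixed as $n$ grows. We write $g(x)=1$ on $[\varphi]$ and $g(x)=-1$ elsewhere. The {\em threshold degree} $d\geqslant1$ of $\varphi$ is the least degree of a polynomial $q(x_1,\ldots,x_k)$ with $gq>0$ on $\M$. The {\em parity} $g=x_1\cdots x_k$ has $d=k$ \cite{minsky69}.

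\vspace{2mm}
\noindent{\bf Fourier Expansion:} The symbol $\E$ denotes the uniform average over worlds, and $\E_Q$ the average over a set $Q$. For a function $V$ on $\M$, let $\widehat V(S)=\E[V\prod_{i\in S}x_i]$. The hypercontractive inequality \cite[Chapters~9--10]{odonnell14} states that, for $0\leqslant t\leqslant1$,
\begin{equation}\label{eq_hyper}
\sum_S t^{|S|}\,\|\widehat V(S)\|^2\leqslant\big(\E\|V\|^{1+t}\big)^{2/(1+t)}.
\end{equation}
It holds for $V$ with values in any Euclidean space, since the noise operator is an averaging operator.

\vspace{2mm}
\noindent{\bf Asymptotics:} The width $w$ is a function of $n$, and $n$ is large. We put $P=nw$ and $L=\ln P$. The width is {\em admissible} iff
\[
(\ln n)^6\leqslant w\leqslant\exp(n^{1/6}),
\]
which implies $\min(n,w)\geqslant L^5$. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $n\to\infty$, and $\EE$ denotes expectation over the random weights. The letters $c,C$ denote positive constants independent of $n$ and $w$, whose values may change between occurrences.

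\section{Binary ANNs and Iterated Belief Change}
\label{section_ann}

\subsection{Architecture}

A network of width $w$ assigns to a world $x$ the {\em score}
\[
f(x)=a_0+\sum_{j=1}^w a_j\,\sigma\big(z_j(x)\big),\qquad z_j(x)=\frac{1}{\sqrt{n+1}}\sum_{i=0}^n u_{ji}x_i,
\]
where $\sigma(z)=\max(z,0)$. It accepts $x$ iff $f(x)\geqslant0$; this is a sigmoid output with threshold $1/2$. The initial parameters are independent centred Gaussians. The $u_{ji}$ and $a_0$ have variance $1$, and $a_1,\ldots,a_w$ have variance $1/w$. From now on, $f$, $z_j$, $a_j$ and $u_j$ refer to the {\em initial} network. Almost surely, $f$ has no zero on $\M$.

\begin{definition}[Training Path]
A training path is a continuous curve in parameter space, indexed by $t\in[0,1]$, that starts at the initial network. It may depend on the initialization and on the target in any way. At time $t$, its score is $f_t$, and its belief set $K_t$ has the models $[K_t]=\{x:f_t(x)\geqslant0\}$. The path learns the target $\varphi$ iff $[K_1]$ and $[\varphi]$ differ on at most a $2^{-k-1}$ fraction of the worlds.
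\end{definition}

Gradient flow gives a training path, and so does any discrete optimizer once its successive iterates are joined by segments. Some continuity is needed for the question to make sense, because an unrestricted update could jump to the target at once.

For $y\in\{-1,1\}^k$, the neuron $\sigma(\sum_{i=1}^k y_ix_i-k+1)$ is the indicator of $(x_1,\ldots,x_k)=y$. Hence, whenever $w\geqslant2^k$, some training path ends with $K_1=Cn(\varphi)$.

\subsection{Conditions on Training}

Let $\triangle$ denote symmetric difference. Condition (SD) of \cite{aravanis25b} reads as follows.

\begin{center}
\begin{tabular}{ll}
{\bf (SD)} & If $s<t<t'$, then $[K_s]\,\triangle\,[K_{t'}]\ \supseteq\ [K_t]\,\triangle\,[K_{t'}]$.
\end{tabular}
\end{center}

A world that has the same status at times $s$ and $t'$ must, therefore, keep it in between. In particular, a path that satisfies (SD) and ends at $Cn(\varphi)$ never misclassifies a world that it initially classified correctly.

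The network also carries a plausibility ranking of its own: let $x\preceq_t x'$ iff $f_t(x)\geqslant f_t(x')$. The set $[K_t]$ is an initial segment of this preorder, rather than its lowest level. The semantic forms of the four DP postulates \cite{darwiche97}, for evidence $\varphi$ and all times $s<t$, are these.

\begin{center}
{\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
{\bf (R1)} & The preorders $\preceq_s$ and $\preceq_t$ coincide on $[\varphi]$.\\
{\bf (R2)} & The preorders $\preceq_s$ and $\preceq_t$ coincide on $[\neg\varphi]$.\\
{\bf (R3)} & For $x\in[\varphi]$ and $x'\in[\neg\varphi]$, $x\prec_s x'$ implies $x\prec_t x'$.\\
{\bf (R4)} & For $x\in[\varphi]$ and $x'\in[\neg\varphi]$, $x\preceq_s x'$ implies $x\preceq_t x'$.
\end{tabular}}
\end{center}

As with improvement operators \cite{konieczny08}, we do not require $\varphi$ to be believed at intermediate times. Conditions (R1) and (R2) are shared by DP-style contraction \cite{konieczny17}.

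\section{Rigidity of a Random Decision Boundary}
\label{section_rigidity}

Throughout this section, $w$ is admissible and $k\geqslant0$ is fixed. A {\em face} $Q$ is a set of worlds obtained by prescribing $x_1,\ldots,x_k$; the remaining coordinates are {\em free}. For an affine function $\ell$ on $Q$, let $\ell^\circ$ be its vector of coefficients on the free coordinates. Norms of functions refer to the uniform measure on $Q$. Thus, $\|\ell\|_\infty$ is the sum of the absolute values of the coefficients of $\ell$, constant term included, and $\|\ell\|_\infty^2\leqslant(n+1)\|\ell\|_2^2$.

We also fix a partition of $\M$ into a bounded number of {\em cells}, independent of the initialization. An {\em offset} is a function that is constant on each cell. We use three scales,
\[
\eta=P^{-10},\qquad\rho=P^{-41},\qquad\varepsilon=\rho^2,
\]
and we describe the two sides of the decision boundary by the weights
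\[
h_\pm=\varepsilon^{-1}\one[0<\pm f\leqslant\varepsilon],\qquad\mu=h_++h_-.
\]

Since $\sigma(z)=(z+|z|)/2$, we can write $f=\bar f+A+N$, where
\[
\bar f=a_0+\frac1{\sqrt{2\pi}}\sum_{j\geqslant1} a_j,\qquad A=\frac12\sum_{j\geqslant1} a_jz_j,\qquad N=\frac12\sum_{j\geqslant1} a_j\Big(|z_j|-\sqrt{2/\pi}\Big).
\]
The number $\bar f$ is a Gaussian of constant variance. Gaussian tail bounds and a union bound show that, w.h.p., the following hold uniformly over all faces and all neurons $j\neq l$:
\begin{equation}\label{eq_basic}
\begin{gathered}
P^{-2}\leqslant|a_j|=o(1),\qquad\text{all coefficients of $z_j$ and $A$ on $Q$ are $o(1)$},\\
\|z_j^\circ\|=1+o(1),\quad\|A^\circ\|=\tfrac12+o(1),\quad\langle z_j^\circ,z_l^\circ\rangle=o(1),\quad\langle z_j^\circ,A^\circ\rangle=o(1).
\end{gathered}
\end{equation}

The plan is to examine the boundary near the kink $z_j=0$ of one neuron. On average, all other neurons look smooth there, so an oscillating test function cancels their contribution and isolates neuron $j$.

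\subsection{Smoothness of Averages}

For a set $J$ of at most two neurons, let $f_J=f-\sum_{j\in J}a_j\sigma(z_j)$, $z_J=(z_j)_{j\in J}$ and $F_J=(f_J,z_J)$.

\begin{lemmaA}
Fix a face $Q$, a set $J$ and the values $(a_j)_{j\in J}$. Let $\psi:Q\to[-1,1]$ be determined by the hidden weights of the neurons outside $J$. Let $\Xi$ be an integrable function on $\R^{1+|J|}$ with $|\Xi|\leqslant P^{200}$. Suppose that, for some $q\in\{0,1,2\}$ and $M\geqslant P^{-200}$, we have $\int\|y\|^q|\Xi(y)|\,dy\leqslant M$, and $\Xi$ integrates to zero against all polynomials of degree less than $q$. Then, with probability at least $1-P^{-10}$,
\[
\big|\E_Q[\psi\,\Xi(F_J)]\big|\leqslant CM\qquad\text{and}\qquad\big|\E_Q[p\,\Xi(F_J)]\big|\leqslant CM\|p\|_2
\]
for all polynomials $p$ of degree at most $2$ on $Q$.
\end{lemmaA}

\begin{proof}
Let $m$ be the least even integer above $12L$. Draw $m$ independent pairs $(x,x')$, where $x$ is uniform in $Q$, and $x'$ is obtained by resampling each free coordinate of $x$ with probability $1/2$. Condition on these $2m$ worlds and on the hidden weights outside $J$. The values of $F_J$ at the $2m$ worlds then form a centred Gaussian vector. We claim that its covariance matrix is at least $cI$, except with probability $\exp(-cL^3)$.

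The processes $f_J$ and $z_j$, $j\in J$, are conditionally independent. The covariances of $z_j$ are the normalized inner products of the worlds. Their ideal values are $1$ on the diagonal, $1/2$ within a pair, and $0$ across pairs. Let $\Gamma(t)=\EE[\sigma(Z)\sigma(Z')]$ for standard Gaussians of correlation $t$; this function is Lipschitz and strictly increasing. The corresponding ideal covariances of $f_J$ are $1+\Gamma(1)$, $1+\Gamma(1/2)$ and $1+\Gamma(0)$. The first ideal matrix is at least $I/2$, and the second is at least $(\Gamma(1)-\Gamma(1/2))I$. Apply Hoeffding's inequality over the coordinates and Bernstein's inequality over the neurons. For any small fixed $c'>0$, all entries lie within $c'/m$ of their ideal values, except with probability $Cm^2\exp(-c\min(n,w)/m^2)$. This proves the claim.

By Taylor's formula, the Fourier transform of $\Xi$ at a frequency $\xi$ has modulus at most $M\|\xi\|^q$. When the covariance is at least $cI$, Fourier inversion of the Gaussian density therefore bounds the expectation of a product of $\Xi(F_J)$ over any $m'$ of the worlds, in modulus, by
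\[
\Big(\int M\|\xi\|^q e^{-c\|\xi\|^2/2}\,d\xi\Big)^{m'}\leqslant(CM)^{m'}.
\]
The exceptional event contributes at most $P^{400m}\exp(-cL^3)\leqslant P^{-400m}$. Put
\[
Z_1=\E_Q[\psi\,\Xi(F_J)],\qquad Z_2=\E_{x,x'}\big[\Xi(F_J(x))\,\Xi(F_J(x'))\big].
\]
We have shown that $\EE Z_1^m\leqslant2(CM)^m$ and $\EE Z_2^m\leqslant2(CM)^{2m}$. By Markov's inequality, with a larger $C$, we have $|Z_1|\leqslant CM$ and $Z_2\leqslant(CM)^2$, except with probability $4e^{-m}\leqslant P^{-10}$. Finally, $Z_2$ is the sum of the squared Fourier coefficients of $\Xi(F_J)$ on $Q$, weighted by $2^{-|S|}$. Hence, the part of degree at most $2$ has norm at most $2\sqrt{Z_2}$.
\end{proof}

Let $G_\gamma$ be the centred Gaussian density with covariance $\gamma^2I$, in the appropriate dimension, and put
\[
D_J(\psi)=\E_Q[\psi\,G_\eta(F_J)].
\]
Let $\Psi_J$ consist of the products of a monomial of degree at most $2$ with one of the following: the constant $1$, the indicator of a cell, or $\one[z_{j'}>0]$ for some $j'\notin J$. A {\em test} is a function $T$ on $\R^J$, supported in $[-\eta,\eta]^J$, with $|T|\leqslant\eta^{-|J|}$. It may depend on $(a_j)_{j\in J}$. We shall use a bounded number of explicit tests for each $J$.

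Lemma~A and a union bound over $O(P^3)$ choices give the following, w.h.p., for all $Q$, $J$, $\psi\in\Psi_J$ and all those tests:
\begin{align}
\E_Q[\psi\,T(z_J)\,h_\pm]&=D_J(\psi)\textstyle\int T+O(\eta),\label{eq_first}\\
\E_Q[\psi\,T(z_J)\,h_\pm]&=O(\eta^2)\quad\text{if $T$ is orthogonal to $1$, to each $z_j$, and to $\textstyle\sum_{j\in J}a_j\sigma(z_j)$}.\label{eq_second}
\end{align}
Here, orthogonality refers to Lebesgue measure on $\R^J$. Indeed, $T(z_J)h_\pm=\Xi(F_J)$ for
\[
\Xi(y,z)=T(z)\,\varepsilon^{-1}\one\Big[0<\pm\Big(y+\sum_{j\in J}a_j\sigma(z_j)\Big)\leqslant\varepsilon\Big].
\]
This function is supported within distance $C\eta$ of the origin, and $\int|\Xi|\leqslant4$. For \eqref{eq_first}, apply Lemma~A to $\Xi-(\int T)G_\eta$ with $q=1$. Under the hypothesis of \eqref{eq_second}, $\Xi$ is orthogonal to all affine functions, so we may take $q=2$. Likewise, $q=0$ gives
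\begin{equation}\label{eq_mass}
\E_Q\,\mu\leqslant C,\qquad\E_Q\big[\mu\,\one[|z_j|\leqslant\rho]\big]\leqslant C\rho,\qquad D_{\{j\}}(|z_j|)\leqslant C\eta,
\end{equation}
and $q=1$ gives
\begin{equation}\label{eq_sides}
\big|\E_Q[\psi\,(h_+-h_-)]\big|\leqslant C\varepsilon\qquad\text{for }\psi\in\Psi_\varnothing.
\end{equation}

\subsection{Every Kink Meets the Boundary}

To use \eqref{eq_first}, we need lower bounds on $D_J$ for all neurons at once. We first show that the non-linear part $N$ is asymptotically independent of every affine function, including those chosen after the initialization.

Let $\kappa(t)=\frac14\operatorname{Cov}(|Z|,|Z'|)$ for standard Gaussians of correlation $t$, and put $\tau^2=\kappa(1)>0$. As the absolute value is even, its Hermite expansion gives $0\leqslant\kappa(t)\leqslant\tau^2t^2$.

\begin{lemmaB}
For every face $Q$ and all fixed $s\in\R$ and $r_0>0$,
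\[
\sup_{\ell\ \mathrm{affine},\ \|\ell^\circ\|\leqslant r_0}\Big|\E_Q\,e^{\ii sN+\ii\ell}-e^{-\tau^2s^2/2}\,\E_Q\,e^{\ii\ell}\Big|\longrightarrow0\quad\text{in probability}.
\]
Moreover, the distribution function of $f-\bar f$ on $Q$ converges uniformly, in probability, to that of a centred Gaussian of variance $\tau^2+1/4$.
\end{lemmaB}

\begin{proof}
Given the hidden weights, $N$ is a Gaussian process. Consider finitely many worlds whose normalized inner products tend to numbers $t_{ii'}$. By the law of large numbers over the neurons, the values of $N$ at these worlds tend in law to a centred Gaussian vector with covariances $\kappa(t_{ii'})$. Put $H=e^{\ii sN}$. Taking two independent worlds shows that $\E_QH\to e^{-\tau^2s^2/2}$ in mean square.

Fix $B$, and split the free coordinates into $B$ groups of nearly equal size. For one group, write a world as $(\xi,y)$, with $\xi$ in the group and $y$ outside it. Let $S$ be the operator norm of the kernel $H(\xi,y)-\E_\xi H(\xi,y)$. Bounding it by the Schatten $4$-norm gives
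\[
S^4\leqslant\E_{y,y'}\Big|\E_\xi\big[H(\xi,y)\overline{H(\xi,y')}\big]-\E_\xi H(\xi,y)\,\E_\xi\overline{H(\xi,y')}\Big|^2.
\]
The right-hand side is an alternating sum of four averages of $e^{\ii s(N_1-N_2-N_3+N_4)}$, where $N_1,\ldots,N_4$ are evaluated at $(\xi_1,y)$, $(\xi_2,y')$, $(\xi_3,y)$, $(\xi_4,y')$. Each of the pairs $\xi_1,\xi_2$ and $\xi_3,\xi_4$ is either equal or independent. The limiting variance of $N_1-N_2-N_3+N_4$ is $4\tau^2-4\kappa(1-1/B)$, less $2\kappa(1/B)$ for each equal pair. Hence,
\[
\limsup_n\EE S^4\leqslant\big(e^{s^2\kappa(1/B)}-1\big)^2\leqslant C_sB^{-4}.
\]

We may assume that $\ell$ has no constant term. Write $\ell=\sum_{i=1}^B\ell_i$ according to the groups, and let $S_i$ be the norm associated with group $i$. In $\E_Q[H\prod_ie^{\ii\ell_i}]$, replace the factors $e^{\ii\ell_i}$ by their means, one at a time. Since $\|e^{\ii\ell_i}-\E e^{\ii\ell_i}\|_2\leqslant\|\ell_i\|_2$, the total change is at most
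\[
\sum_i\|\ell_i\|_2\,S_i\leqslant r_0\Big(\sum_iS_i^2\Big)^{1/2}.
\]
This bound does not depend on $\ell$, and its expectation is asymptotically at most $C_sr_0B^{-1/2}$. Letting $B\to\infty$ proves the first assertion. For the second, take $\ell=sA$, and note that $\E_Qe^{\ii sA}\to e^{-s^2/8}$ by \eqref{eq_basic}.
\end{proof}

\begin{lemmaC}
W.h.p., for every face $Q$ and all neurons $j\neq l$, we have $D_{\{j,l\}}(1)\geqslant1/P$ and
\[
D_{\{j\}}(\ell^2)\geqslant\|\ell\|_2^2/P\qquad\text{for every affine $\ell$ with $\E_Q[\ell z_j]=0$}.
\]
\end{lemmaC}

\begin{proof}
We use the following fact. If $\|\alpha\|$ and $\|\beta\|$ are bounded, $\|\beta\|_\infty\to0$ and $\langle\alpha,\beta\rangle\to0$, then
\begin{equation}\label{eq_cos}
\prod_i\cos(\alpha_i+\beta_i)=e^{-\|\beta\|^2/2}\prod_i\cos\alpha_i+o(1).
\end{equation}
Indeed, only $O(\|\beta\|_\infty^{-1/2})$ indices have $|\alpha_i|>\|\beta\|_\infty^{1/4}$. Setting $\beta_i=0$ there changes both sides, and $\langle\alpha,\beta\rangle$, by $o(1)$. On the other indices, use $\ln\cos y=-y^2/2+O(y^4)$.

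Let $J=\{j\}$ and $\|\ell\|_2=1$, and fix $\gamma\in(0,1]$. By Lemma~B, \eqref{eq_basic} and \eqref{eq_cos}, for all fixed $s,t$ and $t'\in\{0,\pm1\}$,
\[
\E_Q\,e^{\ii(sf+tz_j+t'\ell)}=e^{-\tau^2s^2/2-t^2/2}\,\E_Q\,e^{\ii(s(\bar f+A)+t'\ell)}+o(1).
\]
The supremum of the error over $j$ and $\ell$ is bounded and tends to zero in probability. We may thus integrate against the Fourier transform of $G_\gamma$. Since $\|f-f_J\|_2=o(1)$ uniformly, this gives
\[
\E_Q\big[(1-\cos\ell)\,G_\gamma(F_J)\big]=\big(2\pi(1+\gamma^2)\big)^{-|J|/2}\,\E_Q\Big[(1-\cos\ell)\,G_{\sqrt{\tau^2+\gamma^2}}(\bar f+A)\Big]+o(1),
\]
uniformly in $j$ and $\ell$, in probability.

We have $\E_Q\ell^4\leqslant3$ and $\|A\|_2\leqslant1$. By the Paley-Zygmund and Chebyshev inequalities, at least a fraction $\frac1{12}-\frac1{25}-\frac1{100}>0$ of $Q$ satisfies $2^{-1/2}\leqslant|\ell|\leqslant5$ and $|A|\leqslant10$. Given $\zeta>0$, the number $|\bar f|$ is bounded by a constant, except with probability $\zeta$. As $\ell^2\geqslant2(1-\cos\ell)$, there is $c_\zeta>0$, {\em independent of $\gamma$}, such that, with probability $1-\zeta-o(1)$,
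\[
\E_Q[\ell^2G_\gamma(F_J)]\geqslant2c_\zeta\qquad\text{for all $j$ and $\ell$}.
\]

Now apply the second conclusion of Lemma~A to $\Xi=G_\eta-G_\gamma$, with $q=1$ and $M=C\gamma$. W.h.p., for all $j$ and $\ell$, replacing $G_\gamma$ by $G_\eta$ changes the last average by at most $C\gamma$, where $C$ is independent of $\gamma$. Choosing $\gamma$ small gives $D_{\{j\}}(\ell^2)\geqslant c_\zeta\geqslant1/P$. Since $\zeta$ is arbitrary, the bound $1/P$ holds w.h.p.

For $J=\{j,l\}$, repeat the argument with $t\in\R^2$ and $t'=0$, using the constant $1$ in place of both $\ell^2$ and $1-\cos\ell$.
\end{proof}

\subsection{The Barrier around the Initial Network}

Moving each $z_j$ to $z_j+\ell_j$ and adding an offset $b$ changes the score, to first order, by
\begin{equation}\label{eq_lambda}
\Lambda=b+\sum_{j=1}^wa_j\,\one[z_j>0]\,\ell_j.
\end{equation}
The next lemma says that $\Lambda$ cannot be too small along the boundary. The condition on $\ell_1$ excludes a rescaling of the whole network.

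\begin{lemmaD}
W.h.p., the following holds for every face $Q$ and either choice of sign. Let $\ell_1,\ldots,\ell_w$ be affine functions on $Q$ with $\|\ell_j\|_\infty\leqslant\rho$ and $\langle\ell_1^\circ,z_1^\circ\rangle=0$, and let $b$ be an offset with $|b|\leqslant w\rho$. If $\E_Q[h_\pm|\Lambda|]\leqslant\rho\eta^4$, then $\|\ell_j\|_\infty<\rho/2$ for every $j$.
\end{lemmaD}

\begin{proof}
Write $\ell_j=\lambda_jz_j+\ell_j^\perp$ with $\E_Q[\ell_j^\perp z_j]=0$. By \eqref{eq_basic}, $|\lambda_j|\leqslant2\rho$.

\vspace{2mm}
\noindent\underline{Positions of the Kinks:} Take $J=\{j\}$ and $T(z)=\eta^{-1}\sgn z$ on $[-\eta,\eta]$. Then $\int T=0$ and $\int T\one[z>0]=1$. Let $q$ be affine with $\|q\|_\infty\leqslant1$. The hypothesis gives $|\E_Q[q\,T(z_j)h_\pm\Lambda]|\leqslant\rho\eta^3$.

Expand $\Lambda$ in this average. The absolute values of the coefficients of each $q\ell_{j'}$ sum to at most $\rho$. By \eqref{eq_first}, the offset and the neurons $j'\neq j$ contribute $O(w\rho\eta)$. By \eqref{eq_first} for the test $T\one[z>0]$, neuron $j$ contributes $a_jD_J(q\ell_j)+O(\rho\eta)$. Moreover, $|D_J(q\lambda_jz_j)|\leqslant C\rho\eta$ by \eqref{eq_mass}. Since $|a_j|\geqslant P^{-2}$, we obtain
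\[
|D_J(q\ell_j^\perp)|\leqslant CP^2w\rho\eta.
\]
If $\ell_j^\perp\neq0$, take $q=\ell_j^\perp/\|\ell_j^\perp\|_\infty$. By Lemma~C, the left-hand side is then at least $\|\ell_j^\perp\|_\infty/((n+1)P)$. Therefore,
\begin{equation}\label{eq_perp}
\|\ell_j^\perp\|_\infty\leqslant CP^4\rho\eta.
\end{equation}

\noindent\underline{Slopes:} Take $J=\{j,l\}$. On $[-\eta,\eta]$, let $T_0(z)=\eta^{-1}(|z|/\eta-1/2)$. This function is even, $\int T_0=0$, and $\int T_0\sigma=\eta/12$. On $[-\eta,\eta]^2$, put
\[
T(z,z')=\frac{a_lT_0(z)-a_jT_0(z')}{2\eta}.
\]
Then $T$ is orthogonal to $1$, $z$, $z'$, $\one[z>0]$ and $\one[z'>0]$, while
\[
\int T\,\sigma(z)=\frac{a_l\eta}{12},\qquad\int T\,\sigma(z')=-\frac{a_j\eta}{12}.
\]
In particular, $T$ is orthogonal to $a_j\sigma(z)+a_l\sigma(z')$, so \eqref{eq_second} applies.

The hypothesis gives $|\E_Q[T(z_J)h_\pm\Lambda]|\leqslant\rho\eta^2$. In this average, the offset and the neurons outside $J$ contribute $O(w\rho\eta^2)$, by \eqref{eq_second}. The terms containing $\ell_j^\perp$ and $\ell_l^\perp$ contribute $O(P^4\rho\eta^2)$, by \eqref{eq_perp} and \eqref{eq_first} for the tests $T\one[z>0]$ and $T\one[z'>0]$. What remains of $\Lambda$ is $a_j\lambda_j\sigma(z_j)+a_l\lambda_l\sigma(z_l)$. By \eqref{eq_first} for the tests $T\sigma(z)/\eta$ and $T\sigma(z')/\eta$, it contributes
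\[
\frac\eta{12}\,a_ja_l(\lambda_j-\lambda_l)\,D_J(1)+O(\rho\eta^2).
\]
Since $|a_ja_l|D_J(1)\geqslant P^{-5}$, it follows that $|\lambda_j-\lambda_l|\leqslant CP^9\rho\eta$.

\vspace{2mm}
\noindent\underline{Normalization:} The condition on $\ell_1$ gives $|\lambda_1|\leqslant2\|\ell_1^\perp\|_\infty$. Thus, $|\lambda_j|\leqslant CP^9\rho\eta$ for every $j$. As $\|z_j\|_\infty\leqslant C\sqrt n$, we conclude that $\|\ell_j\|_\infty\leqslant CP^{9.5}\rho\eta<\rho/2$.
\end{proof}

We now pass to arbitrary training paths. Let $\Phi(x)$ be the vector whose entries are the indicators of the cells and the functions $x_i\one[z_j(x)>0]$, for $0\leqslant i\leqslant n$ and $1\leqslant j\leqslant w$. Its dimension is $p=O(P)$. For $v\in\R^p$, put $\Lambda_v=\langle v,\Phi\rangle$. Every function \eqref{eq_lambda} has this form.

\begin{theorem}\label{thm_barrier}
Let $w$ be admissible, and fix $c_1,C_1>0$. W.h.p., the following holds. Let $W$ be a non-empty union of faces. Let $\omega$ be a function that vanishes outside $W$, with $0\leqslant\omega\leqslant\mu$, such that on each face in $W$ we have $\omega\geqslant c_1h_+$ or $\omega\geqslant c_1h_-$. Suppose that
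\begin{equation}\label{eq_star}
\E[\omega\sgn(f)\Lambda_v]\leqslant\tfrac12\,\E[\omega|\Lambda_v|]+C_1\rho\|v\|_1\qquad\text{for all }v\in\R^p.
\end{equation}
Then every training path has one of the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $t$, there are $\lambda>0$ and $\beta\in\R$ such that $|(f_t-\beta)/\lambda-f|\leqslant w\rho$ on $W$.
\item For some $t$, the score $f_t$ is constant on $W$.
\item There is a $t$ such that, for every offset $b$, at least $\rho^3\,2^n$ worlds in the support of $\omega$ satisfy $(f_t+b)f<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\underline{Removing the Symmetries:} Let $a_j^t$ and $z_j^t$ describe the network at time $t$. Put
\[
\lambda(t)=\frac{a_1^t\,\langle(z_1^t)^\circ,z_1^\circ\rangle}{a_1\|z_1^\circ\|^2}\qquad\text{and, when $\lambda(t)>0$,}\qquad\ell_j^t=\frac{a_j^tz_j^t}{\lambda(t)\,a_j}-z_j.
\]
Then $\langle(\ell_1^t)^\circ,z_1^\circ\rangle=0$. Call $\max_j\max_W|\ell_j^t|$ the {\em displacement}. Initially, $\lambda=1$ and the displacement is $0$. As long as $\lambda>0$ and the displacement is at most $\rho$, no $a_j^t$ with $j\geqslant1$ vanishes, because that would give $\ell_j^t=-z_j$. So the output weights keep their signs, and
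\begin{equation}\label{eq_normal}
\frac{f_t-a_0^t}{\lambda(t)}=\sum_ja_j\,\sigma(z_j+\ell_j^t).
\end{equation}
If $\lambda$ stays positive and the displacement stays below $\rho$, then (a) holds. Otherwise, let $t$ be the first time at which this fails. If $\lambda(t)=0$, then $a_j^tz_j^t=0$ on $W$ for every $j$, by continuity, and (b) holds. In the remaining case, the displacement at time $t$ equals $\rho$. We show that \eqref{eq_normal}, with any displacement in $[\rho/2,\rho]$, implies the conclusion of (c).

\vspace{2mm}
\noindent\underline{Linearization:} Suppose that it fails for some offset. Dividing by $\lambda(t)$ and absorbing constants, we obtain an offset $b$ such that, for
\[
\Delta=b+\sum_ja_j\big(\sigma(z_j+\ell_j)-\sigma(z_j)\big),\qquad\ell_j=\ell_j^t,
\]
fewer than $\rho^32^n$ worlds in the support of $\omega$ satisfy $(f+\Delta)f<0$. Call these worlds {\em flipped}. On $W$, the sum over $j$ is at most $w\rho$ in absolute value. Truncating $b$ to $[-w\rho,w\rho]$ therefore creates no new flipped world, and we may assume that $|b|\leqslant w\rho$.

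On the support of $\omega$, we have $|f|\leqslant\varepsilon$, and so
\[
|\Delta|\leqslant\sgn(f)\Delta+2\varepsilon+4w\rho\,\one[\text{flipped}].
\]
Since $\omega\leqslant\varepsilon^{-1}=\rho^{-2}$ and $\E\omega\leqslant C$, this gives $\E[\omega|\Delta|]\leqslant\E[\omega\sgn(f)\Delta]+Cw\rho^2$. With $\Lambda$ as in \eqref{eq_lambda}, we have $|\Delta-\Lambda|\leqslant\rho\sum_j\one[|z_j|\leqslant\rho]$ on $W$. Hence, by \eqref{eq_mass},
\begin{equation}\label{eq_onesided}
\E[\omega|\Lambda|]\leqslant\E[\omega\sgn(f)\Lambda]+Cw\rho^2.
\end{equation}

\noindent\underline{Contradiction:} On $W$, each $\ell_j$ agrees with an affine function on $\M$ whose coefficients have absolute sum at most $C\rho$. Indeed, the free coefficients have absolute sum at most $\rho$. The remaining part is an affine function of $k$ variables, bounded by $\rho$ on $W$, and it can be extended at the cost of a factor depending only on $k$. Thus, $\Lambda=\Lambda_v$ on $W$ for some $v$ with $\|v\|_1\leqslant Cw\rho$.

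Combining \eqref{eq_star} and \eqref{eq_onesided}, we obtain $\E[\omega|\Lambda|]\leqslant Cw\rho^2=C\rho\eta^4/n$. So Lemma~D applies on every face in $W$, and the displacement is less than $\rho/2$. This is a contradiction.
\end{proof}

\section{The Width of DP-Compatible Learning}
\label{section_main}

\subsection{Condition (SD) and the Last Two Postulates}

We can now bound, from both sides, the width at which a target can be learned without unlearning.

\begin{theorem}\label{thm_sd}
Let $\varphi$ be a fixed target of threshold degree $d$.
\begin{enumerate}[label=(\roman*)]
\item If $w/n^{d+2}\to\infty$, then w.h.p. some training path ends at $Cn(\varphi)$ and satisfies (SD), (R3) and (R4). It changes only the output layer.
\item Let $w\geqslant(\ln n)^6$. Suppose that $w\leqslant n^{d/100-1}$, or that $\varphi$ is the parity of $d$ atoms and $w\leqslant n^{d/2-1-\delta}$ for a fixed $\delta>0$. Then, w.h.p., every training path that learns $\varphi$ violates (R3), and at some time it misclassifies at least $2^n/(nw)^{123}$ worlds that the initial network classifies correctly. In particular, no training path that ends at $Cn(\varphi)$ satisfies (SD).
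\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\underline{Upper Bound:} This is a standard approximation by random features (cf. \cite{rahimi08}). Choose a multilinear polynomial $q$ of degree $d$ with $gq\geqslant1$, and let $q_0$ be its constant term. For a non-constant monomial of $q$ with index set $S$, put $S'=S$ if $|S|$ is even, and $S'=S\cup\{0\}$ otherwise. Gaussian integration by parts gives
\[
\EE\Big[\sigma(z_j(x))\prod_{i\in S'}u_{ji}\Big]=\sigma_{|S'|}\,(n+1)^{-|S'|/2}\prod_{i\in S}x_i,
\]
where the Hermite coefficient $\sigma_{|S'|}$ of $\sigma$ is non-zero, as $|S'|$ is even. Hence, there is a polynomial $\pi$ of bounded degree in $k+1$ variables, with coefficients $O(n^{(d+1)/2})$, such that
\[
H(x)=q_0+\frac1w\sum_j\pi(u_{j0},\ldots,u_{jk})\,\sigma(z_j(x))
\]
has expectation $q(x)$. Symmetrization and the contraction inequality \cite[Theorem~4.12]{ledoux91} allow us to remove the $1$-Lipschitz function $\sigma$ from the resulting Rademacher sum. Therefore,
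\[
\EE\max_x|H(x)-q(x)|\leqslant\frac C{\sqrt w}\Big(\EE\big[\pi^2\|u_1\|^2\big]\Big)^{1/2}\leqslant C\sqrt{n^{d+2}/w}\longrightarrow0.
\]
So, w.h.p., $gH\geqslant1/2$ on $\M$. For a sufficiently large $B$, take $f_t=f+tBH$. The score of every $\varphi$-world increases, that of every other world decreases, and the final signs are correct. This proves (i).

\vspace{2mm}
\noindent\underline{Weights:} For (ii), note that $w$ is admissible and $L=O(\ln n)$. We use a single cell, so offsets are constants. No polynomial of degree less than $d$ has the sign of $g$. By Gordan's theorem of the alternative (cf. \cite{aspnes94}), there is a non-zero function $\nu(x_1,\ldots,x_k)$, with values in $[0,1]$, such that $\widehat{\nu g}(S)=0$ whenever $|S|<d$. For a parity, take $\nu=1$. Let $W$ be the support of $\nu$. Since $\E[\nu g]=0$, the set $W$ contains a face $Q_+$ on which $g=1$ and a face $Q_-$ on which $g=-1$.

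Put $\omega=\nu h_+$ on $[\varphi]$ and $\omega=\nu h_-$ on $[\neg\varphi]$. Every world in the support of $\omega$ is initially classified correctly, and
\[
2\omega=\nu\mu+\nu g(h_+-h_-),\qquad2\omega\sgn(f)=\nu g\mu+\nu(h_+-h_-).
\]
As $\nu$ is constant on faces, \eqref{eq_sides} gives
\begin{equation}\label{eq_corr}
2\,\E[\omega\sgn(f)\Lambda_v]\leqslant\E[\nu g\mu\Lambda_v]+C\varepsilon\|v\|_1.
\end{equation}
To verify \eqref{eq_star}, we use a standard consequence of hypercontractivity.

\begin{lemmaE}
Let $V$ map $\M$ into a Euclidean space, with $\|V\|\leqslant P^{200}$, and let $1\leqslant s\leqslant k$. All but an $O(1/L)$ fraction of the sets $S$ of size $s$ satisfy $\|\widehat V(S)\|\leqslant L^kn^{-s/2}(1+\E\|V\|)$.
\end{lemmaE}

\begin{proof}
Take $t=1/L$ in \eqref{eq_hyper}. Since $\|V\|^{1/L}\leqslant e^{200}$, we get $\sum_{|S|=s}\|\widehat V(S)\|^2\leqslant CL^k(1+\E\|V\|)^2$. Now apply Markov's inequality.
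\end{proof}

\noindent\underline{General Targets:} Suppose that $P\leqslant n^{d/100}$, and put $V=\mu\Phi$. The initialization is invariant under permutations of the inputs. So the probability that the bound of Lemma~E holds at $S$ depends only on $|S|$, and it must be $1-o(1)$. By \eqref{eq_mass}, $\E\|V\|\leqslant C\sqrt P$. The function $\nu g$ has at most $2^k$ non-zero Fourier coefficients, all of degrees between $d$ and $k$. Hence, w.h.p.,
\[
\big\|\E[\nu g\mu\Phi]\big\|\leqslant CL^kn^{-d/2}\sqrt P\leqslant CL^kP^{-49}\leqslant\rho.
\]
Together with \eqref{eq_corr}, this proves \eqref{eq_star}.

\vspace{2mm}
\noindent\underline{Parities:} Suppose that $g=x_1\cdots x_k$ and $P\leqslant n^{k/2-\delta}$. We use Lewis's change of basis \cite{lewis78}: if finitely many non-zero vectors $y_i$ span $\R^p$, then some invertible matrix $R$ satisfies
\begin{equation}\label{eq_lewis}
\sum_i\frac{(Ry_i)(Ry_i)^{\mathsf T}}{\|Ry_i\|}=I.
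\end{equation}
(This is the first-order condition at a maximizer of $\ln|\det R|-\sum_i\|Ry_i\|$.) Apply it to the non-zero vectors among $2^{-n}\mu(x)\Phi(x)$, $x\in\M$, together with $\rho$ times the standard basis. Taking traces gives $\sum_i\|Ry_i\|=p$. Thus, $\E[\mu\|R\Phi\|]\leqslant p$, and $\|R\Phi\|\leqslant p^2/\rho$ everywhere. So Lemma~E applies to both
\[
V_1=\mu\,R\Phi\qquad\text{and}\qquad V_2=(h_+-h_-)\frac{(R\Phi)(R\Phi)^{\mathsf T}}{\|R\Phi\|},
\]
the latter with the Frobenius norm. As $L^kn^{-k/2}(1+p)\to0$, all but an $o(1)$ fraction of the sets $S$ of size $k$ satisfy $\|\widehat V_1(S)\|,\|\widehat V_2(S)\|\leqslant1/10$. By permutation invariance, the probability that some solution $R$ of \eqref{eq_lewis} satisfies these two bounds at $S$ is the same for all such $S$. W.h.p., we may therefore choose $R$ so that
\[
\|\E[gV_1]\|\leqslant\tfrac1{10}\qquad\text{and}\qquad\|\E[gV_2]\|\leqslant\tfrac1{10}.
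\]

Write a non-zero $v$ as $R^{\mathsf T}y$, so that $\Lambda_v=\langle y,R\Phi\rangle$. Evaluate the quadratic form \eqref{eq_lewis} at $y$. The $i$-th basis vector contributes at most $\rho|v_i|\|y\|$, whence
\[
\E\big[\mu\Lambda_v^2/\|R\Phi\|\big]\geqslant\|y\|^2-\rho\|v\|_1\|y\|.
\]
Now $|\Lambda_v|\geqslant\Lambda_v^2/(\|y\|\|R\Phi\|)$ and $2\omega=\mu+g(h_+-h_-)$. So the bound on $V_2$ yields
\[
2\,\E[\omega|\Lambda_v|]\geqslant\tfrac9{10}\|y\|-\rho\|v\|_1.
\]
The bound on $V_1$ yields $\E[g\mu\Lambda_v]\leqslant\|y\|/10$. Together with \eqref{eq_corr}, these inequalities prove \eqref{eq_star}.

\vspace{2mm}
\noindent\underline{Unlearning:} In both cases, Theorem~\ref{thm_barrier} applies. Consider a path that learns $\varphi$. If it had property (a), then, by Lemma~B, the fractions of $Q_+$ and $Q_-$ accepted by the final network would differ by $o(1)$, uniformly in $\beta$ and $\lambda$. The final error would be at least $(1-o(1))2^{-k}$, which is too large. So the path has property (b) or (c).

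By Lemma~B, and since $\bar f$ has constant variance, w.h.p. each of $Q_+$ and $Q_-$ contains at least $\rho^32^n$ worlds that are initially classified correctly. Under (b), one of these two groups is misclassified at time $t$. Under (c), the same number of initially correct worlds is misclassified, by taking $b=0$. As $\rho^3=P^{-123}$, this is the asserted count.

Finally, suppose that the path satisfies (R3). Then, at all times, every $\varphi$-world with $f>0$ scores strictly higher than every $\neg\varphi$-world with $f<0$. This excludes (b). It also gives, for each $t$, a constant $b$ with $(f_t+b)f>0$ on the support of $\omega$, which excludes (c). Hence, the path violates (R3).
\end{proof}

For a parity, $W=\M$, so property (a) leaves the error at $1/2-o(1)$. In that case, the conclusion of (ii) holds for every path that beats random guessing by a fixed margin. The unlearning is also visible on a training set of polynomial size.

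\begin{corollary}
Under the hypotheses of Theorem~\ref{thm_sd}(ii), draw $(nw)^{127}$ independent uniform worlds, labelled by $\varphi$. W.h.p., every training path that ends by fitting this sample at some time misclassifies a sample point that was initially classified correctly.
\end{corollary}

\begin{proof}
The networks have VC dimension $O(P\ln P)$ \cite{bartlett19}, so they compute at most $\exp(P^3)$ Boolean functions on $\M$. Condition on the initialization. Each function determines its set of errors, and the subset of those errors that were initially correct. A fixed set of density at least $P^{-123}$ is missed by the sample with probability at most $\exp(-P^4)$. So, w.h.p., the sample meets every one of these sets that has such a density. A path that fits the sample then learns $\varphi$, and Theorem~\ref{thm_sd}(ii) applies.
\end{proof}

\subsection{The First Two Postulates}

Suppose that training passes through $r$ stages, where the $i$-th stage satisfies (R1) and (R2) for a sentence $\varphi_i$. The stages may be revisions or contractions. Then the order between any two worlds that agree on $\varphi_1,\ldots,\varphi_r$ never changes. We say that such a path {\em respects} these sentences.

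\begin{theorem}\label{thm_dp}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $w$ be admissible and $r$ be fixed. Let $\varphi_1,\ldots,\varphi_r$ be arbitrary sentences over the $n$ atoms, chosen independently of the initialization. W.h.p., for every training path that respects them and every $t$, there are $\lambda>0$ and $\beta\in\R$ such that
\[
\max_{x\in\M}\Big|\frac{f_t(x)-\beta}\lambda-f(x)\Big|\leqslant(nw)^{-40}.
\]
Consequently, for any fixed target, w.h.p. no such path learns it.
\item If $w\geqslant5^n$, then w.h.p., for every sentence $\varphi$, some training path ends at $Cn(\varphi)$ and satisfies (R1)--(R4) and (SD).
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\underline{Lower Bound:} Apply Theorem~\ref{thm_barrier} with $k=0$, $W=\M$, $\omega=\mu$, and the at most $2^r$ cells determined by $\varphi_1,\ldots,\varphi_r$. Since $\mu\sgn(f)=h_+-h_-$, condition \eqref{eq_star} follows from \eqref{eq_sides}.

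Within each cell, the worlds with $f>0$ always score strictly higher than those with $f<0$. So, for each $t$, some offset $b$ makes $(f_t+b)f$ positive everywhere, which excludes (c). By Lemma~B, w.h.p. $f$ takes more than $2^r$ values. Some cell then contains two strictly ordered worlds, which excludes (b). Hence, (a) holds, and $w\rho\leqslant P^{-40}$. As in the proof of Theorem~\ref{thm_sd}, Lemma~B shows that a path with property (a) does not learn a fixed target.

\vspace{2mm}
\noindent\underline{Upper Bound:} We show that, w.h.p., the functions $\sigma(z_j)$ span $\R^\M$. Suppose that the neurons drawn so far are all orthogonal to a non-zero $y\in\R^\M$, and choose $x^\ast$ with $y(x^\ast)\neq0$. For the next neuron, with bias $u_0$ and other weights $u$, consider
\[
u_0\longmapsto\sum_xy(x)\,\sigma(u_0+\langle u,x\rangle).
\]
The kink belonging to $x^\ast$ lies in $[-1,1]$ with probability at least $c/\sqrt n$. Some other kink lies within $2^{-n}/n$ of it with probability at most $1/n$. If the first event occurs and the second does not, the function has non-zero slope on one of the two intervals of length $2^{-n}/n$ adjacent to the kink. So the new neuron enlarges the span with probability at least $cn^{-3/2}2^{-n}$. The expected number of neurons needed is $O(n^{3/2}4^n)=o(5^n)$, and Markov's inequality applies.

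The output layer can thus realize $f_t=f+tBg$, where $g$ is the sign function of $\varphi$ and $B>\max|f|$. This is a continuous form of Spohn's conditionalization \cite{spohn88}. It preserves score differences within $[\varphi]$ and within $[\neg\varphi]$, and it moves every score towards its correct sign.
\end{proof}

\begin{example}[Parity of Ten Atoms]
The parity of ten atoms is a function of $x_1+\cdots+x_{10}$, and ten hidden neurons represent it. Yet, for large $n$ and w.h.p., no training path reaches it under (SD), or under (R3), when $(\ln n)^6\leqslant w\leqslant n^{3.9}$. Both conditions can be met once $w/n^{12}\to\infty$. Conditions (R1) and (R2) cannot both be met at any admissible width.
\end{example}

Two remarks delimit the scope of the lower bounds.

\begin{remark}
The unlearned fraction in Theorem~\ref{thm_sd}(ii) cannot be replaced by a constant. As in \cite{kuditipudi19}, one can free some neurons by shrinking their output weights to zero. Do this for $2^k$ neurons, turn them into the indicators of the faces, and let their output weights grow with the signs of $g$. Only the first stage can move a world to the wrong side. It changes the score by at most $\sum_{j\leqslant2^k}|a_j|\sigma(z_j)$, which is $o(1)$ in mean square. By Lemma~B, it affects an $o(1)$ fraction of the worlds.
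\end{remark}

\begin{remark}
The bounds for parities, and Theorem~\ref{thm_dp}(i), also hold for discrete sequences of networks, with the conditions imposed only at the iterates, provided that each update changes every $a_j$ and every vector $u_j$ ($j\geqslant1$) by at most $P^{-42}$ times its norm. In these cases $W=\M$. While the displacement is below $\rho/2$, such an update preserves the signs of $\lambda$ and of the $a_j$, and it changes the displacement by at most $C\sqrt n\,P^{-42}<\rho/2$. So the sequence cannot jump over the interval $[\rho/2,\rho]$ treated in the proof of Theorem~\ref{thm_barrier}.
\end{remark}

\section{Conclusion}

We have shown that, for a Gaussian-initialized network with one hidden ReLU layer, orderly belief change is limited by the width, whatever continuous procedure is used for training. For a fixed target of threshold degree $d$, and widths of at least $(\ln n)^6$, condition (SD) is unattainable up to $n^{d/100-1}$ and attainable beyond $n^{d+2}$. For parities, the two exponents are within a factor of about two when $d$ is large. Below the lower bounds, the hypothesis of the representation theorem of \cite{aravanis25b} fails along every continuous path to the target. This does not conflict with the experiments in that article, whose reported outputs concern $8$ worlds and $30$ images, far fewer than the number of parameters.

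Several questions remain open. The general lower bound has content only for $d>100$, while the parity bound has content from $d=3$; we have not determined the exact exponent in either case. For the first two DP postulates, there is a gap between $\exp(n^{1/6})$ and $5^n$. Our proofs also do not cover deeper networks, smooth activations or non-Gaussian initializations. Since a few unused neurons remove the obstruction, it would be of interest to know whether depth supplies such spare capacity by itself.

\begin{thebibliography}{99}
\small

\bibitem{abbe22} E. Abbe and E. Boix-Adser\`{a}. On the non-universality of deep learning: Quantifying the cost of symmetry. In {\em NeurIPS}, 2022.

\bibitem{agm85} C. Alchourr\'{o}n, P. G\"{a}rdenfors and D. Makinson. On the logic of theory change: Partial meet contraction and revision functions. {\em Journal of Symbolic Logic}, 50, 1985.

\bibitem{aravanis25a} T. Aravanis. Towards machine learning as AGM-style belief change. {\em International Journal of Approximate Reasoning}, 2025.

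\bibitem{aravanis25b} T. Aravanis. Machine learning as iterated belief change \`{a} la Darwiche and Pearl. arXiv:2506.13157, 2025.

\bibitem{aspnes94} J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. {\em Combinatorica}, 14, 1994.

\bibitem{baliga08} G. Baliga, J. Case, W. Merkle, F. Stephan and R. Wiehagen. When unlearning helps. {\em Information and Computation}, 206, 2008.

\bibitem{baltag19} A. Baltag, N. Gierasimczuk and S. Smets. Truth-tracking by belief revision. {\em Studia Logica}, 107, 2019.

\bibitem{bartlett19} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. {\em Journal of Machine Learning Research}, 20, 2019.

\bibitem{baturin26} S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.

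\bibitem{berman73} S. Berman. Local nondeterminism and local times of Gaussian processes. {\em Indiana University Mathematics Journal}, 23, 1973.

\bibitem{carlini25} N. Carlini, J. Ch\'{a}vez-Saab, A. Hambitzer, F. Rodr\'{i}guez-Henr\'{i}quez and A. Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. In {\em EUROCRYPT}, 2025.

\bibitem{daniely20} A. Daniely and E. Malach. Learning parities with neural networks. In {\em NeurIPS}, 2020.

\bibitem{darwiche97} A. Darwiche and J. Pearl. On the logic of iterated belief revision. {\em Artificial Intelligence}, 89, 1997.

\bibitem{forster02} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. {\em Journal of Computer and System Sciences}, 65, 2002.

\bibitem{kelly98} K. Kelly. The learning power of belief revision. In {\em TARK}, 1998.

\bibitem{konieczny08} S. Konieczny and R. Pino P\'{e}rez. Improvement operators. In {\em KR}, 2008.

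\bibitem{konieczny17} S. Konieczny and R. Pino P\'{e}rez. On iterated contraction: Syntactic characterization, representation theorem and limitations of the Levi identity. In {\em SUM}, 2017.

\bibitem{kuditipudi19} R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. In {\em NeurIPS}, 2019.

\bibitem{ledoux91} M. Ledoux and M. Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

\bibitem{lewis78} D. Lewis. Finite dimensional subspaces of $L_p$. {\em Studia Mathematica}, 63, 1978.

\bibitem{minsky69} M. Minsky and S. Papert. {\em Perceptrons}. MIT Press, 1969.

\bibitem{odonnell14} R. O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{rahimi08} A. Rahimi and B. Recht. Uniform approximation of functions with random bases. In {\em Allerton Conference}, 2008.

\bibitem{safran16} I. Safran and O. Shamir. On the quality of the initial basin in overspecified neural networks. In {\em ICML}, 2016.

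\bibitem{schwind25} N. Schwind, K. Inoue, S. Konieczny and P. Marquis. Iterated belief change as learning. In {\em IJCAI}, 2025.

\bibitem{spohn88} W. Spohn. Ordinal conditional functions: A dynamic theory of epistemic states. In {\em Causation in Decision, Belief Change, and Statistics}. Kluwer, 1988.

\bibitem{toneva19} M. Toneva et al. An empirical study of example forgetting during deep neural network learning. In {\em ICLR}, 2019.

\bibitem{venturi19} L. Venturi, A. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. {\em Journal of Machine Learning Research}, 20, 2019.

\end{thebibliography}
\end{document}
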